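# The Euler characteristic of smoothed empirical processes and the derivatives of the local time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We regularize by convolution the empirical process of a $d$-dimensional sample and study the Euler characteristic of its excursion set above a fixed level. Multiplied by $h^{d/2}$, where $h$ is the window, it converges in law to a multiple of the derivative of order $d-1$, in the level, of a weighted local time of the F-Brownian bridge. We assume a Lipschitz, positive density on the unit cube, a compactly supported $C^3$ product kernel, and an observation rectangle interior to the cube. The window must satisfy $h\to0$ and $nh\ge(\ln(1/h))^{A}$ with $A=A(d)$, so the dimension only affects a logarithm. We deduce convergence in probability for the regularized Brownian sheet. We also treat the Smoothed Empirical Process, for an even kernel and a $C^4$ distribution function, when $\sqrt n\,h^2$ has a finite limit.

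KEY WORDS: Empirical process, Euler characteristic, crossings, local time, Brownian sheet, regularization by convolution.

## 1 Introduction

A Brownian path convolved with a kernel of width $h$ crosses a given level a finite number of times. Wschebor [16] showed that this number, multiplied by $\sqrt h$, converges to a multiple of the local time. Berzin, León & Ortega [6] carried this over to the empirical process of a real sample. They integrate the number of crossings against a smooth function of the level, pass to the Brownian bridge by strong approximation, and obtain both the limit and the speed of convergence.

In dimension $d$ the number of crossings has two natural generalizations. The first is the area of the level set. For Gaussian fields it again approximates the local time, see Wschebor [16], Berzin & Wschebor [7] and the survey [5]. Khoshnevisan, Révész & Shi [13] have a result of the same kind for the two-parameter random walk.

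The second is the Euler characteristic of the excursion set, which on the line is half the number of crossings, up to a boundary term. For smooth Gaussian fields its mean is given by the formulas of Adler [1] and Adler & Taylor [2], and Estrade & León [10] proved a central limit theorem on growing domains. We know of no result giving its random limit when the smoothing of an irregular field is removed, for $d\ge2$.

In this work we find that limit for the multivariate empirical process and for the Brownian sheet. It is the derivative of order $d-1$ of the local time, the last one that exists in mean square. Such derivatives were studied for the sheet by Ehm [9], and they appear in the high-frequency statistics of Jaramillo, Nourdin & Peccati [12]. Here they acquire a topological meaning.

The difficulty is cancellation. The level set meets roughly $h^{-d+1/2}$ cubes of side $h$, while the Euler characteristic is only of order $h^{-d/2}$. Moreover we allow $nh^d\to0$, in which case most of these cubes contain no observation. We therefore do not use strong approximation, and compute second moments directly.

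Several tools are borrowed. The integral formula is a mollified form of Adler's point representation [1], with the boundary handled by Robinson's normal map [15]. The Fourier approach to local times is due to Berman [4], and Biermé & Desolneux [8] used characteristic functions for the mean crossings of shot noise. Rice formulas for the mean number of modes of kernel estimators are found in [14] and [11].

## 2 Description of the Results

Let $X_1,\dots,X_n$ be a sample from a distribution $F$ on $[0,1]^d$ and let $\beta_n=\sqrt n(F_n-F)$ be the empirical process. Let $\beta_{n,h}=\varphi_h*\beta_n$ be its regularization and $b^F$ the F-Brownian bridge. For a rectangle $T$ interior to the cube write
$$\chi(g,x)=\text{Euler characteristic of }\{u\in T:\ g(u)\ge x\},\qquad \Lambda_h=(2\pi h)^{d/2}\|\varphi\|_2^{-d}.$$
Let $\ell$ be the local time defined by
$$\int_{\mathbb R} g(x)\ell(x)\,dx=\int_T g(b^F(u))\,w(u)\,du,\qquad w=\prod_{j=1}^d(\partial_jF)^{1/2}.$$

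1.- Under the hypothesis of section 3 we prove in section 8 that, for every level $x$,
$$\Lambda_h\,\chi(\beta_{n,h},x)\xrightarrow{\mathcal D}(-1)^{d-1}\ell^{(d-1)}(x).$$
The convergence is joint with that of the process, and the limit is never constant. For $d=1$ the weight is the square root of the density, and we get the first-order limit of [6] without integrating over the level. For $d=2$, the normalized number of components minus the number of holes converges to $-\ell'(x)$.

2.- In section 9 we consider the Smoothed Empirical Process $\sqrt n(\varphi_h*F_n-F)$ of Yukich [17]. If $\varphi$ is even, $F$ is $C^4$ near $T$ and $\sqrt n\,h^2\to a<\infty$, the same result holds with $b^F+\frac a2K_2\Delta F$ in place of $b^F$. Here $K_2=\int t^2\varphi(t)dt$.

3.- In the same section we show that for the regularized F-Brownian bridge and Brownian sheet the convergence holds in probability. Thus the derivative of the local time can be read from the topology of a single path.

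## 3 Hypothesis and notation

**(H1)** $\varphi\in C^3(\mathbb R)$ has support in $[-1,1]$ and integral 1. We put $\varphi_h(u)=\prod_j h^{-1}\varphi(u_j/h)$, $\Phi(t)=\int_{-\infty}^t\varphi$ and $\Theta(\delta)=\int\varphi(t)\varphi(t+\delta)dt$.

**(H2)** $F$ has a density $s$ which is Lipschitz and strictly positive on $[0,1]^d$ and vanishes elsewhere. The rectangle is $T=\prod_j[p_j,q_j]$ with $0<p_j<q_j<1$.

**(H3)** $h=h(n)\to0$ and $nh\ge L^A$, where $L=\ln(1/h)$. The number $A>2$ depends only on $d$ and is fixed in section 7.

**(H4)** $\mu_n$ are deterministic functions, bounded in $C^2$ on a neighbourhood of $T$, which converge uniformly on $T$ to $\mu$.

The main case is $\mu_n=0$. We write
$$f=f_n=\beta_{n,h}+\mu_n,\qquad B=b^F+\mu,$$
where $b^F$ is the centred Gaussian field with covariance $F(u\wedge v)-F(u)F(v)$. We also set
$$y_j=h^{1/2}\partial_jf,\qquad H_{jl}=h^{3/2}\partial_j\partial_lf,\qquad \lambda_j=\|\varphi\|_2^2\,\partial_jF .$$
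With $\Phi_u(z)=\prod_j\Phi((u_j-z_j)/h)$ we have $\beta_{n,h}(u)=n^{-1/2}\sum_m(\Phi_u(X_m)-E\Phi_u(X_1))$.

The faces of $T$ include $T$ and its vertices. If $x$ is a regular value of a $C^2$ function $g$ on every face, the excursion set is a manifold with corners, and $\chi(g,x)$ does not change under small $C^1$ perturbations of $g$. Otherwise we put $\chi(g,x)=0$.

For $u,v\in T$ let $r_j=|u_j-v_j|$ and $r=\max_j r_j$. Direction $j$ is *separated* if $r_j>4h$, and *close* otherwise. The *slab* $(u,j)$ is $\{z:|z_j-u_j|\le h\}$.

The symbol $\lesssim$ means $\le$ up to a constant independent of $n$, of the points and of the frequencies. The letter $c$ is a positive constant, $C$ is an exponent depending only on $d$, and both may change from line to line. We always take $n$ large.

## 4 Preliminary Results

For $g\in C(T)$ and $\sigma>0$ define the bounded continuous functional
$$U_\sigma(g,x)=\frac1{2\pi}\int_T\int_{\mathbb R}(i\xi)^{d-1}e^{-\sigma^2\xi^2/2}e^{i\xi(g(u)-x)}\,w(u)\,d\xi\,du .$$

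**Lemma 1** *Almost surely the occupation measure of $B$ with weight $w$ has a density $\ell$ with $d-1$ derivatives in $L^2(\mathbb R)$. For every $x$, $U_\sigma(B,x)$ converges in mean square as $\sigma\to0$ to a non-constant r.v. $U(x)$. The process $U$ is a version of $(-1)^{d-1}\ell^{(d-1)}$, and*
$$EU(x)^2=\frac1{4\pi^2}\int_{T^2}\int_{\mathbb R^2}(i\xi)^{d-1}(i\xi')^{d-1}E\,e^{i\xi(B(u)-x)+i\xi'(B(v)-x)}\,w(u)w(v)\,d\xi\,d\xi'\,du\,dv. \tag{1}$$

**Proof.** The variance of $\xi B(u)+\xi'B(v)$ is that of $\xi\mathbf 1_{\{z\le u\}}+\xi'\mathbf 1_{\{z\le v\}}$ under $F$. This function takes the values $0$ and $\xi+\xi'$ on sets of measure at least $c$, and one of the values $\xi,\xi'$ on a set of measure at least $cr$. Hence
$$\operatorname{Var}(\xi B(u)+\xi'B(v))\gtrsim(\xi+\xi')^2+r(\xi^2+\xi'^2). \tag{2}$$
So the inner integral in (1) converges absolutely and is $O(r^{-d+1/2})$, which is integrable on $T^2$. Dominated convergence gives the mean square limit and (1).

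By (2) the Fourier transform $\hat\ell$ of the occupation measure satisfies $E|\hat\ell(\xi)|^2\lesssim(1+|\xi|)^{-2d}$. This gives the regularity of $\ell$. Since $U_\sigma(B,\cdot)$ is the convolution of $(-1)^{d-1}\ell^{(d-1)}$ with a Gaussian density, it also identifies $U$.

Let $c_k(u)$ be $(-\partial_x)^{d-1+k}$ of the density of $B(u)$ at $x$. The component of $U(x)$ in the $k$-th Wiener chaos has a kernel proportional to
$$\int_Tw(u)c_k(u)\prod_{m\le k}\big(\mathbf 1_{\{z^m\le u\}}-F(u)\big)\,du .$$
If $U(x)$ were constant, these kernels would vanish for $k=1,2$. Taking some of the $z^m$ near $(1,\dots,1)$, we would get $\int_{u\ge z}wc_1=\int_{u\ge z}wc_2F=0$ for all $z$, so $c_1=c_2=0$ on $T$. This is impossible, because consecutive Hermite polynomials have no common zero. ■

**Remark.** Since $\operatorname{Var}(B(u)-B(v))\lesssim r$ and $\mu$ is Lipschitz, $E|\hat\ell(\xi)|^2$ is of exact order $|\xi|^{-2d}$ at infinity. Hence $E\int|\xi|^{2d}|\hat\ell(\xi)|^2d\xi=\infty$, and in this sense there is no further derivative.

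**Lemma 2** *Put $g^{[\delta]}=(g(\cdot+\delta)-g)/\delta$ and $g^{[0]}=g'$. Let $(g_1,g_2)$ be $(\Phi,\Phi^{[\delta]})$ or $(\varphi,\varphi^{[\delta]})$, with $|\delta|\le4$. For all real $c_0,c_1,c_2$,*
$$\int_{-5}^5|e^{i(c_0+c_1g_1+c_2g_2)}-1|^2dt\gtrsim\min(1,c_1^2+c_2^2).$$
*For the pair $(\Phi,\varphi)$ the integral may be restricted to $[-1,1]$.*

**Proof.** The functions $c_1g_1+c_2g_2$ with $c_1^2+c_2^2=1$ form a compact subset of $C^2$. None is constant, because the Fourier transform of its derivative is $\hat\varphi$ times a non-zero entire function. So each has a derivative of constant sign and of order one on an interval of length at least $c$.

Change variables on this interval. It remains to note that $\int|e^{i(c_0+\lambda y)}-1|^2dy\gtrsim\min(1,\lambda^2)$ on any interval of length at least $c$. ■

## 5 The Characteristic Function

Fix $u,v\in T$ and a frequency $\omega=(\xi,\eta,\xi',\eta')\in(\mathbb R\times\mathbb R^d)^2$. Put
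$$Y=\xi f(u)+\eta\cdot y(u)+\xi'f(v)+\eta'\cdot y(v),\qquad M=1+\min(\sqrt{nh},|\omega|).$$
Then $Y=\sum_m\gamma(X_m)+\vartheta$, where $\vartheta$ is deterministic and
$$\gamma=\gamma_u+\gamma_v,\qquad \gamma_u=n^{-1/2}\big(\xi\Phi_u+h^{1/2}\eta\cdot\nabla_u\Phi_u\big),$$
with $\gamma_v$ defined in the same way from $(\xi',\eta')$. Define
$$\psi=Ee^{i\gamma(X_1)},\qquad \mathcal D(\gamma)=n\int_{[0,1]^d}|e^{i\gamma}-1|^2dz .$$
The functional $\sqrt{\mathcal D}$ is subadditive. As $\gamma=0$ on $\{z_1>q_1+h\}$, the quantity $n(1-|\psi|^2)=n\operatorname{Var}e^{i\gamma(X_1)}$ is comparable to $\mathcal D(\gamma)$. Also $|\gamma|\lesssim|\omega|/\sqrt{nh}$. Therefore
$$|\psi|^{n-2d}\le e^{-c\mathcal D(\gamma)},\qquad \sup|e^{i\gamma}-1|+|\psi-1|\lesssim M/\sqrt{nh}. \tag{3}$$

**Lemma 3**

*a) $\mathcal D(\gamma_u)\gtrsim\min(nh,\xi^2+|\eta|^2)$.*

*b) If $r>4h$ and $\mathcal D(\gamma)\le L^2$, then $|\xi|+|\xi'|+M\lesssim L/\sqrt r$.*

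*c) Let $\mathcal D(\gamma)\le4L^2$. If $\eta_j=\eta_j'=0$, then*
$$|\xi+\xi'|\lesssim L,\qquad|\xi'|\lesssim L(r_j+h)^{1/2}/r_j .$$
*If $\xi=\xi'=0$, then for every $j$*
$$|\eta_j+\eta_j'|\lesssim L,\qquad|\eta_j'|\lesssim L(r_j+h)/r_j .$$

**Proof.** Let $E_j=\{z\in[0,1]^d:z_l<p_l-h\text{ for all }l\ne j\}$. On $E_j$, with $t=(u_j-z_j)/h$ and $\delta=(v_j-u_j)/h$,
$$\gamma=\frac{\xi\Phi(t)+\xi'\Phi(t+\delta)}{\sqrt n}+\frac{\eta_j\varphi(t)+\eta_j'\varphi(t+\delta)}{\sqrt{nh}} .$$
On the part of $E_j$ where $z_j<p_j-h$, which we call the corner, $\gamma=(\xi+\xi')/\sqrt n$.

a) Lemma 2 on the slab $(u,j)$ gives $\mathcal D(\gamma_u)\gtrsim\min(nh,h\xi^2+\eta_j^2)$ for each $j$. This suffices if $|\xi|\ge\sqrt n$. Otherwise the corner gives $\mathcal D(\gamma_u)\gtrsim\xi^2$.

b) By symmetry suppose $v_j-u_j=r$. For $z_j>u_j+h$ we have $\gamma=\gamma_v$, and for $z_j<v_j-h$ the function $\gamma_v$ does not depend on $z_j$. The gap $(u_j+h,v_j-h)$ has length at least $r/2$. Hence $\mathcal D(\gamma_v)\lesssim L^2/r$, and by subadditivity $\mathcal D(\gamma_u)\lesssim L^2/r$. Now a) bounds $M$.

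Since $nh/L^2\to\infty$, Lemma 2 on the slabs $(u,j)$ and $(v,j)$ gives $|\xi|+|\xi'|\lesssim L/\sqrt h=o(\sqrt n)$. Then the gap in $E_j$ gives $r\xi'^2\lesssim L^2$, and the corner gives $|\xi+\xi'|\lesssim L$.

c) If $j$ is separated, the first claim follows as in the last paragraph, and the second follows from Lemma 2 on each slab. If $j$ is close, write
$$\xi\Phi(t)+\xi'\Phi(t+\delta)=(\xi+\xi')\Phi+\delta\xi'\Phi^{[\delta]}.$$
Lemma 2 gives $|\xi+\xi'|+|\delta\xi'|\lesssim L/\sqrt h$, and the corner improves the bound on $|\xi+\xi'|$ to $L$. The second claim follows in the same way from the pair $(\varphi,\varphi^{[\delta]})$. ■

We now insert second derivatives. An *entry* is a triple $\alpha=(u;j,l)$ or $(v;j,l)$, and $j$ is its *row*. For $\alpha=(u;j,l)$,
$$H_\alpha=H_{jl}(u)=\sum_m(g_\alpha(X_m)-e_\alpha),\qquad g_\alpha=n^{-1/2}h^{3/2}\partial_{u_j}\partial_{u_l}\Phi_u,$$
where $e_\alpha=Eg_\alpha-n^{-1}h^{3/2}\partial_j\partial_l\mu_n(u)$. The function $g_\alpha$ is supported in the intersection of the slabs $(u,j)$ and $(u,l)$, and
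$$|g_\alpha|\lesssim(nh)^{-1/2},\qquad|e_\alpha|\lesssim h^2(nh)^{-1/2}. \tag{4}$$
For $j=l$ the last bound uses $\int\varphi'=0$ and the Lipschitz property of $s$.

For a set $Q$ of entries put
$$\kappa_Q=nE\Big[e^{i\gamma(X_1)}\prod_{\alpha\in Q}(g_\alpha(X_1)-e_\alpha)\Big].$$
Grouping the factors that use the same observation, we get for any set $\mathcal A$ of entries
$$E\Big[e^{iY}\prod_{\alpha\in\mathcal A}H_\alpha\Big]=e^{i\vartheta}\sum_{\mathcal P}\frac{n(n-1)\cdots(n-|\mathcal P|+1)}{n^{|\mathcal P|}}\,\psi^{n-|\mathcal P|}\prod_{Q\in\mathcal P}\kappa_Q, \tag{5}$$
where $\mathcal P$ runs over the partitions of $\mathcal A$ into blocks. Let $S(Q)$ be the number of slabs attached to the entries of $Q$, where $(u,j)$ and $(v,j)$ count as one when $j$ is close.

**Lemma 4**

*a) For every entry, $|\kappa_\alpha|\lesssim1+\sqrt{\mathcal D(\gamma)}$. For an off-diagonal entry, $|\kappa_\alpha|\lesssim hM$.*

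*b) If $|Q|\ge2$, then $|\kappa_Q|\lesssim h^{S(Q)-1}(nh)^{1-|Q|/2}$.*

*c) Let $\alpha=(u;j,j)$. If $j$ is separated or $\eta'_j=0$, then $|\kappa_\alpha|\lesssim\sqrt h(|\xi|+|\xi'|)+hM$. If $j$ is separated, then*
$$\kappa_\alpha=-i\xi\sqrt h\,\lambda_j(u)\big[1+O(h+M/\sqrt{nh})\big]+O(hM).$$
*The same holds with the roles of $u$ and $v$ exchanged.*

**Proof.** We have $\kappa_\alpha=nE[(e^{i\gamma}-\psi)g_\alpha]+O(h^{3/2})$ and $nEg_\alpha^2\lesssim1$. The Cauchy-Schwarz inequality gives the first part of a). By (3) and (4), any region of measure $O(h^2)$ contributes $O(hM)$, which gives the second part.

For b), expand the product. An intersection of $k$ distinct slabs has measure $O(h^k)$. Replacing $g_\alpha$ by $e_\alpha$ removes at most two slabs and gains $h^2$ by (4).

For c), discard at a cost $O(hM)$ the points $z$ which lie in a slab of a direction $l\ne j$. Fix the remaining coordinates $z_l$, $l\neq j$, in such a way that $g_\alpha$ does not vanish identically. On the slab $(u,j)$,
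$$g_\alpha=\frac{\varphi'(t)}{\sqrt{nh}},\qquad\gamma=\frac{\eta_j\varphi(t)}{\sqrt{nh}}+\tilde\gamma(t),\qquad\tilde\gamma=\frac{\xi\Phi(t)+\xi'\Phi_v(z)}{\sqrt n}.$$
Replacing $z_j$ by $u_j$ in the density costs $O(hM)$, by (3). The term in $\psi$ then integrates to zero. Integrating by parts in the other term,
$$\sqrt{nh}\int\varphi'e^{i\gamma}dt=-i\sqrt{nh}\int\Big(\int_0^{\varphi(t)}e^{i\eta_jy/\sqrt{nh}}dy\Big)\tilde\gamma'(t)e^{i\tilde\gamma(t)}dt .$$
This is $O(\sqrt h(|\xi|+|\xi'|))$. If $j$ is separated, then $\tilde\gamma'=\xi\varphi/\sqrt n$, and the expression equals $-i\xi\sqrt h\,[\|\varphi\|_2^2+O(M/\sqrt{nh})]$. The integral of the density over the remaining coordinates is $\partial_jF(u)+O(h)$. ■

Part c) is the source of the cancellation. An entry of order one is reduced to order $\sqrt h$ by an exact integration by parts, with no Gaussian approximation.

## 6 An Integral Formula

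Let $\varepsilon=h^{4d}$ and $\theta(t)=\theta_*(t/\varepsilon)$, where $\theta_*$ is smooth and non-decreasing, equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$. Let $\zeta$ be smooth, with support in $[-2,2]$ and equal to 1 on $[-1,1]$.

We consider the faces $J$ of $T$ of the following form. For some $k$, the coordinate $u_k$ is free and $u_j=p_j$ for $j<k$. Each $j>k$ is either free, in which case we write $j\in I$, or fixed at $p_j$ or $q_j$. Thus $\dim J=|I|+1$. Define
$$Z_J=h^{-|I|-1/2}\int_J\theta'(f-x)\prod_{j\in I}\theta'(y_j)\prod_{j\notin I}W_j(y_j)\,\det(-H_I)\,du, \tag{6}$$
where $H_I=(H_{jl})_{j,l\in I}$ and the weights are:

- $W_j=1$ for $j<k$, and $W_k(y)=y\,\theta(y)\zeta(y/L)$;
- $W_j(y)=\theta(y)\zeta(y/L)$ if $j>k$ is fixed at $q_j$;
- $W_j(y)=(1-\theta(y))\zeta(y/L)$ if $j>k$ is fixed at $p_j$.

**Proposition 1** *For every $x$, $\chi(f,x)=\sum_JZ_J+O_P(1)$.*

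**Proof.** We first remove events of vanishing probability. Since $\sup|\beta_n|=O_P(1)$, we may assume $\|f\|_{C^2}\le h^{-3}$. Bernstein's inequality gives $P(|y_j(u)|>L/2)\le2e^{-cL^2}$, so using a net of mesh $h^3$ we may assume $\sup_T|y_j|\le L$. The factors $\zeta$ are then equal to 1.

By (3), Lemma 3a) and Esseen's concentration inequality, for any set $I'$ of directions and any fixed $c_0$,
$$P\big(|f(u)-x|\le c_0\varepsilon,\ |y_j(u)|\le c_0\varepsilon\text{ for }j\in I'\big)\lesssim\varepsilon^{|I'|+1}\int_{|\omega|\le1/\varepsilon}e^{-c\min(nh,|\omega|^2)}d\omega\lesssim\varepsilon^{|I'|+1}, \tag{7}$$
the integral being over $\mathbb R^{|I'|+1}$.

We now argue as in Bulinskaya's lemma [3]. Suppose that a closed face of dimension $m$ has a point where $f-x$ and all the tangential $y_j$ are at most $\varepsilon$ in modulus. Then the event in (7) occurs on a part of that face of measure $\gtrsim(\varepsilon h^3)^m$. By Markov's inequality this has probability $O(\varepsilon h^{-3d})=o(1)$. We assume from now on that there is no such point.

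Let $\pi$ be the projection of $\mathbb R^d$ onto $T$ and define the proper Lipschitz map
$$G(t)=y(\pi t)-(t-\pi t).$$
Its zeros correspond to the critical points of the restrictions of $f$ to the faces at which the gradient points outwards.

Morse's theorem on a rectangle [2, Chapter 9] applies when the critical points on the faces are non-degenerate, with non-zero normal derivatives and values different from $x$. It states that $\chi(f,x)$ is the sum, over the outward critical points with $f>x$, of the sign of the determinant of minus the tangential Hessian. That is,
$$\chi(f,x)=\deg(-G,\{f\circ\pi>x\},0).$$
Both sides are stable under small $C^1$ perturbations, so the equality holds for our $f$ as well.

On $\{|f\circ\pi-x|\le\varepsilon\}$ the map $G$ avoids $[-\varepsilon,\varepsilon]^d$. Put $\theta_0=\theta(f\circ\pi-x)$ and $\theta_j=\theta(G_j)$. The integral formula for the degree gives
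$$\chi(f,x)=(-1)^d\int_{\mathbb R^d}\theta_0\,d\theta_1\wedge\dots\wedge d\theta_d .$$
We have $\theta_1=0$ for $t_1$ large and $\theta_1=1$ for $-t_1$ large. Stokes' theorem therefore yields
$$\chi(f,x)=\chi(f|_{\{u_1=p_1\}},x)+(-1)^{d-1}\int\theta_1\,d\theta_0\wedge d\theta_2\wedge\dots\wedge d\theta_d .$$

The last form vanishes for $t_1\notin[p_1,q_1]$. Split the rest of the domain according to the open face $J$ which contains $\pi t$. There
$$d\theta_0=h^{-1/2}\theta'(f-x)\Big(y_1dt_1+\sum_{j\in I}y_jdt_j\Big),$$
and $\partial G/\partial t_j$ is minus the $j$-th unit vector for each fixed direction $j$. After integrating over these $t_j$, the term $y_1dt_1$ gives exactly $Z_J$.

In the other terms $|y_j|\le\varepsilon$ on the support of the integrand. So they are bounded by a constant times
$$\varepsilon h^{-3d}\int_J\theta'(f-x)\prod_{j\in I}\theta'(y_j)\,du,$$
whose expectation tends to zero by (7). We repeat the argument on the face $\{u_1=p_1\}$, and so on. We end at a vertex, which contributes 0 or 1. ■

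## 7 Convergence in $L^2$

Write the factor of $\det(-H_I)$ in (6) as $\int e^{i(\xi f+\eta\cdot y)}\Pi(d\xi,d\eta)$, where $\Pi$ is a product of complex measures.

- The factors in $\xi$ and in $\eta_j$, $j\in I$, have densities bounded by 1 and total variation $O(1/\varepsilon)$.
- The other factors have total variation $O(L^2)$. Indeed, either $W_j=1$ or $|\hat W_j(\eta)|\lesssim L\min(L,|\eta|^{-1},\varepsilon^{-1}\eta^{-2})$.

Then $EZ_J^2=h^{-2|I|-1}\int_{J^2}V(u,v)\,du\,dv$, with
$$V(u,v)=\int P\;d\Pi\,d\Pi,\qquad P=P(u,v,\omega)=E\big[e^{iY}\det(-H_I(u))\det(-H_I(v))\big].$$
We expand the determinants and apply (5). If $\mathcal D(\gamma)>L^2$, then (3) and Lemma 4a), b) give $|P|\lesssim e^{-cL^2}$. These frequencies contribute less than any power of $h$ to $V$, and we shall disregard them.

**Proposition 2** *For $8h\le r_*\le1$,*
$$\int_{\{r\le r_*\}}|V|\lesssim L^Ch^{|I|}\sqrt{r_*},\qquad\int_{\{r_k\le4h\}}|V|\lesssim L^Ch^{|I|+1/2}. \tag{8}$$
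*In particular $EZ_J^2\lesssim L^Ch^{-\dim J}$.*

**Proof.** Let $\nu(Q)$ be the number of entries of a block $Q$ whose row is a separated direction. We claim that, when $\mathcal D(\gamma)\le L^2$,
$$|\kappa_Q|\lesssim L\,(h/r)^{\nu(Q)/2}.$$
For $\nu(Q)=0$ this is Lemma 4a), b). For a single entry with $\nu=1$ it follows from Lemma 4a), c) and Lemma 3b).

Let $|Q|\ge2$ and $\nu(Q)\ge1$. Entries taken from the same determinant have different rows, so $S(Q)\ge\max(2,\nu(Q))$. Thus $S(Q)-1\ge\nu(Q)/2$, and Lemma 4b) proves the claim. Consequently $|P|$ is bounded by $L^C$ times one factor $h/r$ for each separated $j\in I$.

Next we bound the $|\Pi|\otimes|\Pi|$ measure of $\{\mathcal D(\gamma)\le L^2\}$. The difference of two elements of this set satisfies $\mathcal D\le4L^2$. Fix $\eta_j,\eta_j'$ for $j\notin I$. By Lemma 3c), applied in direction $k$, the pair $(\xi,\xi')$ is confined to a set of measure
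$$\lesssim L^2a_k,\qquad a_k=\min\big(\varepsilon^{-1},(r_k+h)^{1/2}/r_k\big).$$
Here the bound $\varepsilon^{-1}$ comes from the constraint on $\xi+\xi'$ alone. Once $(\xi,\xi')$ is also fixed, each pair $(\eta_j,\eta_j')$ with $j\in I$ is confined in the same way to a set of measure $\lesssim L^2\min(\varepsilon^{-1},(r_j+h)/r_j)$. Hence
$$|V|\lesssim L^Ca_k\prod_{j\in I}a_j,\qquad a_j=\begin{cases}h/r&j\text{ separated},\\ \min(\varepsilon^{-1},h/r_j)&j\text{ close}.\end{cases}$$

On a shell $r'/2<r\le r'$, and also on the cube $r\le r'=8h$, each $a_j$ with $j\in I$ has integral $O(hL)$ in $v_j$. The integral of $a_k$ is $O(L\sqrt{r'})$, and it is $O(L\sqrt h)$ when restricted to $r_k\le4h$. Summing over dyadic shells gives (8). ■

From now on $J=T$, so that $k=1$ and $I=\{2,\dots,d\}$. We write $Z=Z_T$.

Let $r_0=L^{-C_1}$, with $C_1=C_1(d)$ so large that $L^C\sqrt{r_0}\to0$ in (8). Put
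$$R=L^2/\sqrt{r_0},\qquad\tau=(nh)^{-1/2}+h^{1/2}.$$
We call *small* a quantity which is $O(R^C\tau)$. We fix $A$ in (H3) so that the finitely many small quantities below tend to zero.

**Lemma 5** *Suppose that direction 1 is separated and that $|\omega|\le R$. Let $I_s$ and $I_c$ be the separated and the close directions in $I$. Then*
$$h^{-|I_s|}P=\Psi\prod_{j\in I_s}\big(i\xi\lambda_j(u)\big)\big(i\xi'\lambda_j(v)\big)\prod_{j\in I_c}\Gamma_j+\text{small}.$$
*Here, with $B_n=b^F+\mu_n$, $c_j=\partial_jF(u\wedge v)$ and $\delta_j=(v_j-u_j)/h$,*
$$\Psi=Ee^{i\xi B_n(u)+i\xi'B_n(v)}\exp\Big(-\frac12\sum_{j=1}^d\big(\lambda_j(u)\eta_j^2+\lambda_j(v)\eta_j'^2\big)\Big),$$
$$\Gamma_j=-\frac{\partial}{\partial\delta}\Big[c_j\Theta'(\delta)e^{-\eta_j\eta_j'c_j\Theta(\delta)}\Big]_{\delta=\delta_j}.$$

**Proof.** We begin with the factor in front of $\prod\kappa_Q$ in (5). Since $nE|\gamma|^3\lesssim R^3/\sqrt{nh}$, it differs by a small quantity from $\exp(iEY-\frac12\operatorname{Var}Y)$.

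The covariance of $f$ is that of $b^F$ up to $O(h)$. Covariances between $f$ and $y_j$ are $O(\sqrt h)$, and those between $y_j$ and $y_l$, $l\ne j$, are $O(h)$. Finally,
$$\operatorname{Cov}(y_j(u),y_j(v))=c_j\Theta(\delta_j)+O(h).$$
So, for every partition, this factor equals $\Psi\prod_{j\in I_c}e^{-\eta_j\eta_j'c_j\Theta(\delta_j)}$ plus a small quantity.

In each partition $\sum_Q\nu(Q)=2|I_s|$. By Lemma 4, every $h^{-\nu(Q)/2}\kappa_Q$ is $O(R^C)$. It is small for an off-diagonal single entry and for $|Q|\ge3$. It is also small for $|Q|=2$, unless $S(Q)-1=\nu(Q)/2$. Only three kinds of blocks remain.

*i) A single diagonal entry in a separated direction.* By Lemma 4c), up to a small quantity, $h^{-1/2}\kappa_\alpha$ equals $-i\xi\lambda_j(u)$ or $-i\xi'\lambda_j(v)$.

*ii) Blocks formed from $\alpha=(u;j,j)$ and $\alpha'=(v;j,j)$, with $j$ close.* Up to small quantities, $\kappa_\alpha=in\operatorname{Cov}(\gamma,g_\alpha)$ and $\kappa_{\{\alpha,\alpha'\}}=nEg_\alpha g_{\alpha'}$. Since $\int\varphi\varphi'=0$ we obtain, with the same precision,
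$$\kappa_\alpha=-i\eta_j'c_j\Theta'(\delta_j),\qquad\kappa_{\alpha'}=i\eta_jc_j\Theta'(\delta_j),\qquad\kappa_{\{\alpha,\alpha'\}}=-c_j\Theta''(\delta_j).$$
The two partitions of $\{\alpha,\alpha'\}$ add up to $\eta_j\eta_j'c_j^2\Theta'^2-c_j\Theta''$. Multiplied by $e^{-\eta_j\eta_j'c_j\Theta}$, this is $\Gamma_j$.

*iii) Pairs with $S(Q)=\nu(Q)=2$.* Such a pair consists of two diagonal entries, or of the two entries of a transposition in one determinant. Up to a small quantity, $h^{-1}\kappa_Q=h^{-1}nE\prod_{\alpha\in Q}g_\alpha$.

Suppose that the entries are $(u;j,j)$ and $(v;l,l)$. If $j=l$ their supports are disjoint. If $j\ne l$, the function $g_{(v;l,l)}$ does not depend on $z_j$ in the slab $(u,j)$, and $\int\varphi'=0$ shows that the block is small.

If both entries belong to $u$, then
$$h^{-1}nE\,g_{(u;j,j)}g_{(u;l,l)}=\Big(\int\varphi'\Phi\Big)^2\partial_j\partial_lF(u)+O(h),$$
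$$h^{-1}nE\,g_{(u;j,l)}g_{(u;l,j)}=\|\varphi\|_2^4\,\partial_j\partial_lF(u)+O(h).$$
The main terms are equal, because $\int\varphi'\Phi=-\|\varphi\|_2^2$. Exchanging one of these blocks for the other changes the sign of the permutation and leaves the other blocks as they are. So these terms cancel, as in Adler's computation of the mean of a Gaussian Hessian determinant [1]. The same holds at $v$.

Only i) and ii) survive. Taking into account the signs in $\det(-H_I)$, we get the lemma. ■

**Proposition 3** *For every $x$ and $\sigma>0$,*
$$\lim_{n\to\infty}E\big[\Lambda_hZ-U_\sigma(f_n,x)\big]^2=E\big[U(x)-U_\sigma(B,x)\big]^2 .$$

**Proof.** We first show that $E(\Lambda_hZ)^2\to EU(x)^2$. Up to a constant factor, this moment is $h^{-(d-1)}\int_{T^2}V$. By (8) we may restrict the integral to the pairs with $r>r_0$ and direction 1 separated. For these pairs, Lemma 3b) shows that $\mathcal D(\gamma)\le L^2$ implies $M\lesssim L/\sqrt{r_0}=o(\sqrt{nh})$, and hence $|\omega|\le R$.

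The ball $|\omega|\le R$ has $|\Pi|\otimes|\Pi|$ measure $O(R^C)$, and the pairs with a given $I_c$ have measure $O(h^{|I_c|})$. Since $|I_s|+|I_c|=d-1$, the error in Lemma 5 gives a small contribution.

Suppose that $I_c\neq\emptyset$. Discard the points $u$ within $4h$ of the boundary of $T$, whose contribution is small. For $j\in I_c$ write $v_j=u_j+h\delta_j$ with $|\delta_j|\le4$. The condition $r>r_0$ does not involve these $\delta_j$.

The main term of Lemma 5 is a polynomial in $\omega$ times an exponential whose exponent has real part at most $o(1)$. Its coefficients are Lipschitz in $v$ when the $\delta_j$ are held fixed. So we make a small error if we put $v_j=u_j$, $j\in I_c$, everywhere except in the $\delta_j$. The integral over these variables is then zero, because $\Theta'(\pm4)=0$ gives
$$\int_{-4}^4\Gamma_j\,d\delta_j=0 .$$

There remain the pairs with $I_c=\emptyset$. By (2) and $r_0R^2=L^4$, we may integrate the main term over all $\omega$. Let $N$ be a standard Gaussian r.v. The integrals in $\eta$ give
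$$E\,\theta'(\sqrt{\lambda_j}N)\to(2\pi\lambda_j)^{-1/2}\quad(j\ge2),\qquad E\,W_1(\sqrt{\lambda_1}N)\to(\lambda_1/2\pi)^{1/2}.$$
Together with $\prod_{j\ge2}\lambda_j(u)$ and $\Lambda_hh^{-d/2}$, these factors make up $w(u)$. In the same way we get $w(v)$. The density of $\Pi$ in $\xi$ is bounded and tends to $e^{-i\xi x}/2\pi$. By dominated convergence, with the majorant of Lemma 1, the limit is (1).

We turn to $E[\Lambda_hZ\,U_\sigma(f_n,x)]$. It is an integral of $E[e^{iY}\det(-H_I(u))]$ with $\eta'=0$, where $(v,\xi')$ are the variables of $U_\sigma$. Because of the factor $e^{-\sigma^2\xi'^2/2}$ we may assume $|\xi'|\le L$. Then $\mathcal D(\gamma_v)\lesssim L^2$, so by Lemma 3a) only the frequencies $|\omega|\lesssim L$ matter.

Lemma 4 now gives $|\kappa_Q|\lesssim Lh^{|Q|/2}$ for every block and all $u,v$. The pairs with a close direction have measure $O(h)$, and therefore contribute $O(L^Ch)$. For the other pairs, steps i) and iii) of Lemma 5 give
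$$h^{-(d-1)/2}E[e^{iY}\det(-H_I(u))]=\Psi\prod_{j\in I}i\xi\lambda_j(u)+\text{small}.$$
As above, the limit is $E[U(x)U_\sigma(B,x)]$.

Finally, $f_n\to B$ in law in $C(T)$, by Donsker's theorem for $\beta_n$ and the continuity of $b^F$. As $U_\sigma$ is bounded and continuous, $EU_\sigma(f_n,x)^2\to EU_\sigma(B,x)^2$. ■

## 8 Euler Characteristic of the Empirical Process

**Theorem 1** *Under H1–H4, for any levels $x_1,\dots,x_m$,*
$$\big(f_n,\ \Lambda_h\chi(f_n,x_1),\dots,\Lambda_h\chi(f_n,x_m)\big)\xrightarrow{\mathcal D}\big(B,\ U(x_1),\dots,U(x_m)\big)$$
*in $C(T)\times\mathbb R^m$. Here $U$ is the version of $(-1)^{d-1}\ell^{(d-1)}$ given by Lemma 1, and $\ell$ is the local time of $B=b^F+\mu$ on $T$ with weight $\prod_j(\partial_jF)^{1/2}$.*

**Proof.** If $\dim J<d$, Proposition 2 gives $E(\Lambda_hZ_J)^2\lesssim L^Ch$. Hence, by Proposition 1, $\Lambda_h\chi(f_n,x)-\Lambda_hZ\to0$ in probability. By Proposition 3 and Lemma 1, for every $t>0$,
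$$\lim_{\sigma\to0}\limsup_{n\to\infty}P\big(|\Lambda_h\chi(f_n,x)-U_\sigma(f_n,x)|>t\big)=0 .$$
For fixed $\sigma$, the vector formed by $f_n$ and the $U_\sigma(f_n,x_l)$ converges in law to the one formed by $B$ and the $U_\sigma(B,x_l)$. Letting $\sigma\to0$ and using Lemma 1 gives the result. ■

**Remark.** Up to a power of the logarithm, (H3) is the consistency condition for a kernel estimator in dimension one. The reason is that each $y_j$ uses the observations of a whole slab. We have not determined whether the logarithm can be removed, nor the speed of convergence.

## 9 Smoothed Empirical Process and Brownian Sheet

Let $\tilde\beta_{n,h}=\sqrt n(\varphi_h*F_n-F)$.

**Corollary 1** *Assume H1–H3, that $\varphi$ is even, that $F$ is $C^4$ on a neighbourhood of $T$, and that $\sqrt n\,h^2\to a\in[0,\infty)$. Then Theorem 1 holds for $f_n=\tilde\beta_{n,h}$, with $B=b^F+\frac a2K_2\Delta F$.*

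**Proof.** Take $\mu_n=\sqrt n(\varphi_h*F-F)$. Apply Taylor's formula of order two to $F$ and to its derivatives of order at most two. It shows that $\mu_n$ is bounded in $C^2$ near $T$ and converges uniformly to $\frac a2K_2\Delta F$. So H4 holds. ■

**Corollary 2** *Under H1 and H2, for every $x$,*
$$\Lambda_h\,\chi(\varphi_h*b^F,x)\to(-1)^{d-1}\ell^{(d-1)}(x)\quad\text{in probability as }h\to0 .$$
*The same holds for the standard Brownian sheet $\mathbb W$, with weight $w(u)=(u_1\cdots u_d)^{(d-1)/2}$. In that case the value of the right-hand side at $x$ is defined as the limit in probability of $U_\sigma(\mathbb W,x)$.*

**Proof.** For fixed small $h$, $\beta_{n,h}\to\varphi_h*b^F$ in law in $C^2(T)$. By Bulinskaya's lemma, $x$ is a.s. a regular value of the limit on every face. So the Euler characteristics converge in law, jointly with the processes.

Given $h_m\to0$, choose $n_m$ increasing so fast that H3 holds and that these joint laws, normalized by $\Lambda_{h_m}$, are within Prokhorov distance $1/m$ of their limits. Theorem 1 and the uniform convergence of $\varphi_h*b^F$ to $b^F$ give
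$$\big(b^F,\ \Lambda_{h_m}\chi(\varphi_{h_m}*b^F,x)\big)\xrightarrow{\mathcal D}\big(b^F,U(x)\big).$$
As $U(x)$ is a measurable function of $b^F$ on $T$, the convergence holds in probability.

Finally let $F$ be uniform. Then $b^F$ has the law of $\mathbb W$ conditioned on $\mathbb W(1,\dots,1)=0$. The two laws are equivalent on $C([0,q]^d)$ for every $q<1$. Limits in probability are preserved under an equivalent change of measure, and this gives the last claim. ■
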